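# Decision Making with Unbounded Loss Functions: The Minimax Accuracy for Every Tail, Dominating Function, and VC-Dimension Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decision-making with *unbounded loss functions*. Fozunbal and Kalker gave a sufficient condition for consistency in terms of a *dominating function* with an exponential tail and the growth of the level sets of the losses. We replace this condition by a characterization. For any continuous integrable bound on the tails of the individual losses, any degree of domination (including none), and any growth of the VC-dimension with the level, we determine the minimax accuracy up to an absolute constant. The result is non-asymptotic in the sample size and the confidence. The optimum is attained by a trimmed empirical risk minimizer that needs to know only the confidence. Decay exponent and sample complexity are derived. For exponential Orlicz tails, the dominating function can be discarded at no cost in the rate, however fast the VC-dimension grows. For polynomial tails, we find the exact cost of discarding it.

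## 1 Introduction

A decision-maker who sees independent observations and chooses an action of small empirical risk relies on a uniform law of large numbers. For bounded losses, such a law follows when the level sets of the losses have finite VC-dimension [2]. For unbounded losses, three features interact: the tail of each loss, the tail of a function that dominates all losses, and the richness of the level sets at high levels.

Fozunbal and Kalker [1, Thm. 3.1] treated a dominating function with exponential Orlicz expectation $\rho$ of order $p$. They bounded the probability of missing accuracy $\varepsilon$ by a growth factor times approximately $\exp\{-(n\varepsilon^2/16\rho^2)^{p/(2+p)}\}$. They deduced that *empirical risk minimization* (ERM) is consistent when the growth function of a suitably truncated class is $o(n^{p/(2+p)})$.

Later work has improved the dependence on the confidence. There are concentration inequalities for unbounded empirical processes [3], [4], [5], one-sided inequalities for nonnegative losses [6], and bounds for trimmed means [7]. These results contain an expected supremum that still has to be evaluated. For classes described by their level sets, this is usually done one level at a time. With a dominating function, that method leads to the integral conditions of [8]; see also [9]. Without one, it leads to the moment bounds of Vapnik [2, Ch. 5] and of Cortes, Greenberg, and Mohri [10]. Related bounds for bounded classes are in [11], [12], [13], and worst-case maximal inequalities for finitely many heavy-tailed functions are in [14]. To our knowledge, the best accuracy attainable by a decision policy, as a function of the three features above, has not been determined.

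In this work we determine it, with upper and lower bounds that differ by an absolute constant. In general the answer cannot be found level by level, because nested level sets share their degrees of freedom. The dominating function decides over how many levels they are shared. The upper bound rests on a compression argument for nested sets. The lower bound rests on a decision problem in which observations test overlapping windows of a hidden binary array. These two arguments, and the formula on which they agree, are the contribution. The treatment of the confidence uses standard tools.

In the setting of [1], the result removes the dominating function and weakens the growth condition to finiteness of the VC-dimension of each truncated class. It gives the optimal decay exponents, $\min\{p,1\}$ for ERM and $1$ for trimmed ERM, and the optimal sample complexity. For polynomial tails, it improves the rates of [10] to the minimax rates.

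## 2 Analytical Setup

Let $\mathcal O$ be the *observation space*, $\mathcal G$ the *action space*, and $\mathscr P$ a collection of probability measures on $\mathcal O$. The side information is an i.i.d. sample $O_1,\dots,O_n$ from an unknown $P\in\mathscr P$, with empirical measure $P_n$. Action $g$ has a measurable loss $Q_g:\mathcal O\to[0,\infty)$. Losses with a common lower bound, as in [1], reduce to this case by a shift. The risk, empirical risk, and excess risk are

$$J(g)=PQ_g,\qquad J^{(n)}(g)=P_nQ_g,\qquad \Delta(g)=J(g)-J(g^*),$$

where $g^*$ minimizes $J$. We assume that the minimizers we use exist and are chosen measurably. We also assume that every $Q_g$ is a pointwise limit of a sequence from a fixed countable subclass.

The letter $C$ denotes absolute constants that may change from line to line. The symbols $\mathbb P,\mathbb E$ refer to the sample and any auxiliary randomness. Intervals of indices consist of integers.

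**Definition 2.1 (Profile).** *A profile consists of a continuous, nonincreasing, integrable function $S:[0,\infty)\to[0,1]$ with $S(0)=1$, and nondecreasing integer sequences $(a_k)_{k\ge1}$, $(d_k)_{k\ge1}$ with $1\le a_k\le k$ and $d_k\ge1$. Put*

$$t_k=\min\{t:S(t)=4^{-k}\},\qquad w_k=t_k-t_{k-1},$$

*so that $0=t_0<t_1<\cdots$. A decision problem has this profile if there is a measurable $M:\mathcal O\to[0,\infty]$ dominating all $Q_g$ such that, for all $P\in\mathscr P$ and $k\geq1$:*

- *(P1) $P(Q_g>t)\le S(t)$ for all $g$ and $t\ge0$;*
- *(P2) $P(M>t_{k-1})\le4^{1-a_k}$;*
- *(P3) for each fixed $t\in[0,t_k)$, the class $\{\{Q_g>t\}:g\in\mathcal G\}$ has VC-dimension at most $d_k$.*

The sequence $(a_k)$ measures the degree of domination. The following examples are its two extremes.

**Example 2.1 (Orlicz domination).** *Let $\|Y\|_{\psi_p}=\inf\{\rho>0:Pe^{(|Y|/\rho)^p}\le2\}$. The hypothesis $\|M\|_{\psi_p}\le\rho$ of [1] gives (P1) and (P2) with $a_k=k$ and*

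$$S(t)=\min\{1,2e^{-(t/\rho)^p}\}.\tag{1}$$

*Conversely, a function with tail at most (1) has Orlicz expectation at most $3^{1/p}\rho$ [1, Lemma 3.3]. In [1], the VC-dimension of the class truncated at $t_k$ is computed by pooling all its level sets. That dimension is a valid choice of $d_k$.*

**Example 2.2 (No domination).** *If $a_k\equiv1$, then (P2) is void. For instance, let $P$ be uniform on $[0,1)$. Let the losses be $0$ and all functions $t_k1_I$, where $I$ is a $4$-adic interval of length $4^{-k}$. Then (P1) holds and $d_k\equiv2$ is admissible. If $t_k\to\infty$, then $\sup_g|J(g)-J^{(n)}(g)|=\infty$ for every sample. Thus two-sided uniform convergence is not available for general profiles.*

**Definition 2.2 (Complexity and confidence terms).** *For $i\le k$, let $D(i,k)=\sum_{j=a_i}^kd_j$. A sequence $\eta\in[0,1]^{\mathbb N}$ is* feasible *if*

$$n\sum_{j=i}^k4^{-j}\eta_j^2\le D(i,k)\qquad\text{for all }1\le i\le k.\tag{2}$$

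*The* complexity term *is*

$$\mathcal C_n=\sup\Big\{\sum_{k\ge1}w_k4^{-k}\eta_k:\ \eta\text{ feasible}\Big\}.\tag{3}$$

*For $0<u<1$, let $c=\min\{t:S(t)=u\}$ and $\sigma^2=\int_0^c2tS(t)\,dt$. The* confidence term *is*

$$\mathcal K(u)=\int_c^\infty S(t)\,dt+\sigma\sqrt u.\tag{4}$$

Note that $\mathcal C_n\le\int S<\infty$ and $c\sqrt u\le\sigma$. One may read $\eta_k$ as the relative error that the sample makes on a level set of probability $4^{-k}$. Condition (2) limits the total error over every range of levels.

## 3 Empirical Risk Minimization

For an integer $m\ge0$, the *trimmed empirical risk* $J_m^{(n)}(g)$ is $1/n$ times the sum of the $(n-m)_+$ smallest numbers among $Q_g(O_1),\dots,Q_g(O_n)$. The *trimmed ERM* policy minimizes it over $g$, and $m=0$ gives ERM. Trimming about $\ln(1/\beta)$ points to obtain confidence $1-\beta$ is a known device; see [7].

We use the following consequence of Bousquet's inequality [15]. Consider a countable class of functions $f$ with values in $[0,c]$ and $Pf^2\le\sigma^2$. Let $Z$ be $\sup_f(P-P_n)f$ or $\sup_f(P_n-P)f$. Then, with probability at least $1-e^{-x}$,

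$$Z\le2\mathbb EZ+C\big(\sigma\sqrt{x/n}+cx/n\big).\tag{5}$$

The main task is to evaluate $\mathbb EZ$.

### 3.1 Growth of nested level sets

In this subsection, $\mathscr A$ is a finite family of *chains* $A=(A_0\supseteq A_1\supseteq\dots\supseteq A_K)$ of measurable sets, all having the same $A_0$. For $1\le j\le K$, the class $\mathscr A_j=\{A_j:A\in\mathscr A\}$ has VC-dimension at most $d_j\ge1$. We put $D=d_1+\dots+d_K$.

In the first two lemmas, $\nu$ is a probability measure and $\Lambda>0$ satisfies

$$\nu(A_j)\le s_j:=\Lambda4^{-j}\qquad(A\in\mathscr A,\ 0\le j\le K).$$

The first lemma compares the whole family with a single chain. Its final counting step is the sample compression idea of Littlestone and Warmuth [16].

**Lemma 3.1.** *Let $I_1,\dots,I_K$ be disjoint index sets with $|I_j|\le d_j$, and let the points $X_\iota$ be i.i.d. with law $\nu$. Then*

$$\mathbb P\big(\exists A\in\mathscr A:\ X_\iota\in A_j\text{ for all }j\text{ and }\iota\in I_j\big)\le e^{CD}\prod_{j=1}^Ks_j^{|I_j|}.$$

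*Proof.* Enumerate each $\mathscr A_j$. For an index set $N$, let $B_j(N)$ be the first member of $\mathscr A_j$ that contains $\{X_\iota:\iota\in N\}$, or the first member of $\mathscr A_j$ if none does.

We apply the $\epsilon$-net theorem [17] with $\epsilon=1/2$ to the complements of the members of $\mathscr A_j$. It says that every finite multiset has a subset of size at most $C_0d_j$, with $C_0$ absolute, such that any member of $\mathscr A_j$ containing the subset contains at least half of the multiset.

Suppose the event holds with chain $A$. Put $R_{K+1}=\emptyset$, and for $j=K,\dots,1$ proceed as follows. Let $T_j=R_{j+1}\cup I_j$. By nestedness, the points indexed by $T_j$ lie in $A_j$. Hence there is $N_j\subseteq T_j$ with $|N_j|\le C_0d_j$ such that $B_j(N_j)$ contains at least half of these points. Put

$$R_j=N_j\cup\{\iota\in T_j:X_\iota\notin B_j(N_j)\}.$$

Then $|R_j|\le C_0d_j+|T_j|/2$ and $|T_j|\le|R_{j+1}|+d_j$. Summing over $j$ gives

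$$\sum_j|R_j|\le\sum_j|T_j|\le2(C_0+1)D.\tag{6}$$

Call $(N_j,R_j)_{j\le K}$ the *record*. Going from $j=K$ down to $1$, write one of three symbols for each index of $T_j$, according as it lies in $N_j$, $R_j\setminus N_j$, or $T_j\setminus R_j$. This word determines the record. By (6), there are at most $e^{CD}$ possible records.

Fix one of them. Put $L_0=R_1$ and $L_j=T_j\setminus R_j$ for $j\ge1$. These sets partition the indices, and $N_j\subseteq L_0\cup\dots\cup L_{j-1}$. The record can occur only if the points indexed by $L_0$ lie in $A_0$ and, for each $j\geq1$, those indexed by $L_j$ lie in $B_j(N_j)$. Exposing the points in the order $L_0,L_1,\dots,L_K$ shows that this has probability at most $\prod_{j=0}^Ks_j^{|L_j|}$.

An index in $I_k\cap L_j$ belongs to exactly $k-j$ of the sets $R_i$, and $s_j=4^{k-j}s_k$. The last product therefore equals $4^{\sum_i|R_i|}\prod_ks_k^{|I_k|}$. Now use (6) and sum over the records. □

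The next lemma converts this into an entropy bound, by Dudley's method of separating functions with a random sample [18].

**Lemma 3.2.** *Let $v\in[0,\infty)^K$ with $\sum_jv_j^2\le1$, and let $f_A=\sum_{j=1}^Kv_j2^j1_{A_j}$. Then $\|f_A\|_{L_2(\nu)}\le2\sqrt\Lambda$. If $N$ of these functions have pairwise $L_2(\nu)$-distances at least $2\sqrt{\Lambda\delta}$, where $0<\delta\le1$, then $\ln(2N)\le CD\ln(e/\delta)$.*

*Proof.* Put $\theta_j=\frac12v_j\sum_{i\le j}2^{i-j}v_i$. By the Cauchy–Schwarz inequality, $\sum_j\theta_j\le\frac12\sum_{r\ge0}2^{-r}=1$. For any measurable sets $U_j$,

$$\Big\|\sum_jv_j2^j1_{U_j}\Big\|_{L_2(\nu)}^2\le2\sum_jv_j2^j\nu(U_j)\sum_{i\le j}v_i2^i=4\Lambda\sum_j\theta_j\frac{\nu(U_j)}{s_j}.$$

Taking $U_j=A_j$ proves the first assertion. Taking symmetric differences shows that any two of the $N$ chains satisfy $\sum_j\theta_j\nu(A_j\triangle A_j')/s_j\ge\delta$.

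Let $\lambda=\ln(2N)/\delta$. Independently for each $j$, draw a Poisson number of points from $\nu$, with mean $\lambda\theta_j/s_j$, and give them the mark $j$. The *pattern* of $A$ is the set of indices of those points that lie in $A_j$ for their own mark $j$. Two of the $N$ chains have the same pattern with probability at most $e^{-\lambda\delta}=1/(2N)$. Hence the expected number of patterns is at least $N/2$.

By Pajor's lemma [19], a family of subsets of a finite set shatters at least as many sets as it has members. An index set shattered by the patterns has at most $d_j$ indices of mark $j$, and it is contained in some pattern. Also, $\mathbb E\binom Yi=\mu^i/i!$ when $Y$ is Poisson with mean $\mu$. With $y=\max\{1,\lambda/D\}$, Lemma 3.1 gives

$$\frac N2\le e^{CD}\prod_j\sum_{i=0}^{d_j}\frac{(\lambda\theta_j)^i}{i!}\le e^{CD}\prod_jy^{d_j}e^{\lambda\theta_j/y}\le e^{CD}(ey)^D.$$

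Thus $x=\ln(2N)/D$ satisfies $x\le C+\ln\max\{1,x/\delta\}\le C+x/2+\ln(1/\delta)$, which proves the second assertion. □

**Lemma 3.3.** *Suppose $s>0$ and $P(A_j)\le s4^{-j}$ for all $A\in\mathscr A$ and $0\le j\le K$. Let $\hat A\in\mathscr A$ be any measurable function of the sample, and let $z_j=\big(\mathbb E(P-P_n)(\hat A_j)\big)_+$. Then*

$$\sum_{j=1}^K4^jz_j^2\le CsD/n.$$

*Proof.* Let $K'$ be the number of $j\in[1,K]$ with $s4^{-j}\ge D/n$. Since $z_j\le s4^{-j}$, the indices $j>K'$ contribute at most $\frac43sD/n$. We may therefore assume $K'\ge1$ and cut all chains at $K'$.

Let $\Lambda$ be the maximum of $s$ and of all numbers $4^jP_n(A_j)$ with $A\in\mathscr A$ and $0\le j\le K'$. It is a bounded random variable. Apply symmetrization and Dudley's entropy integral [20, Lemma 2.3.1, Cor. 2.2.8], using Lemma 3.2 with $\nu=P_n$. For every fixed $v$ as in that lemma, we obtain

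$$\mathbb E\max_A|(P-P_n)f_A|\le C\sqrt{D\,\mathbb E\Lambda/n}.\tag{7}$$

To bound $\mathbb E\Lambda$, note that

$$\Lambda\le s+P_n(A_0)+\sum_{j=1}^{K'}4^j\max_A|(P-P_n)(A_j)|.$$

Use (7) for the coordinate vectors $v$, together with $2^{K'}\sqrt{D/n}\le\sqrt s$. This gives $\mathbb E\Lambda\le2s+C\sqrt{s\,\mathbb E\Lambda}$, and hence $\mathbb E\Lambda\le Cs$. Finally, apply (7) with the deterministic unit vector $v$ proportional to $(2^jz_j)_{j\le K'}$. If that vector vanishes, there is nothing left to prove. □

### 3.2 Dominating function

We return to a fixed profile. The dominating function supplies the common set $A_0$, and so determines where a chain may start.

**Lemma 3.4.** *For every problem with the given profile, every $P\in\mathscr P$, and every $c>0$,*

$$\mathbb E\sup_g(P-P_n)(Q_g\wedge c)\le C\,\mathcal C_n.$$

*Proof.* By separability and monotone convergence, we may assume that $\mathcal G$ is finite. Let $\hat g$ attain the supremum, and put

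$$z(t)=\big(\mathbb E(P-P_n)(Q_{\hat g}>t)\big)_+\le S(t).$$

Choose $\tau_j\in[t_{j-1},t_j)$ such that $z_j:=z(\tau_j)$ is at least the average of $z$ on that interval. By Fubini's theorem, the expectation in the statement is at most $\int_0^\infty z\le\sum_jw_jz_j$.

Fix $i\le k$. For each $g$, form the chain that begins with $A_0=\{M>t_{i-1}\}$ and continues with the sets $A_0\cap\{Q_g>\tau_j\}$, $j=a_i,\dots,k$. The set for $j$ is in position $j-a_i+1$, has probability at most $4^{1-j}$, and ranges over a class of VC-dimension at most $d_j$. By (P2), Lemma 3.3 applies with $s=4^{2-a_i}$ and $D=D(i,k)$. For $j\ge i$ we have $\{Q_g>\tau_j\}\subseteq A_0$. Keeping only these terms gives

$$n\sum_{j=i}^k4^jz_j^2\le CD(i,k).$$

Moreover, $4^jz_j\le4$. Hence $\eta_j=4^jz_j/C'$ is feasible for a large absolute constant $C'$, and $\sum_jw_jz_j\le C'\mathcal C_n$. □

The next lemma shows that every feasible sequence is a real obstacle, for every policy. Its last step combines Assouad's method [21, Ch. 2] with a second moment computation over overlaps, of the kind used for hidden paths in [22].

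**Lemma 3.5.** *Let $d_1\ge3$. For every $n$, there is a problem with the given profile and finite $\mathcal O,\mathcal G,\mathscr P$ such that every decision rule $\hat g$, randomized or not, satisfies*

$$\max_{P\in\mathscr P}\mathbb P\big(\Delta(\hat g)\ge\mathcal C_n/2560\big)\ge1/7.$$

*Proof.* Choose a feasible $\eta$, supported on some $[1,K]$, with $V:=\sum_kw_k4^{-k}\eta_k\ge\mathcal C_n/2$. Put $h_k=n4^{-k}\eta_k^2$ and $e_j=\lfloor d_j/3\rfloor$, so that $d_j\le5e_j$. A *position* is a pair $(r,j)$ with $1\le j\le K$ and $1\le r\le e_j$. We call $r$ its row. Define the *windows*

$$W_{r,k}=\{j\in[a_k,k]:e_j\ge r\}.$$

A nonempty window is an interval $[\alpha_{r,k},k]$, and $\alpha_{r,k}$ is nondecreasing in $k$.

*Step 1: allocation.* Let $T\subseteq[1,K]$. Each maximal interval of $\bigcup_{k\in T}[a_k,k]$ has the form $[a_i,k]$, where $i$ and $k$ are the least and largest elements of $T$ in it. Applying (2) to each such interval shows that $\sum_{k\in T}h_k$ is at most $5$ times the number of positions $(r,j)$ with $j$ in the union.

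By the max-flow min-cut theorem, each $h_k$ can therefore be distributed over the positions with $j\in[a_k,k]$ so that no position receives more than $5$ in total. Let $h_{r,k}$ be the part of $h_k$ sent to row $r$. Then

$$\sum_rh_{r,k}=h_k,\qquad\sum_{k\in T}h_{r,k}\le5\Big|\bigcup_{k\in T}W_{r,k}\Big|\quad\text{for all }r,T.\tag{8}$$

Put $\mu_{r,k}=4^{-k}h_{r,k}/(80h_k)$, with $\mu_{r,k}=0$ if $h_k=0$. Thus $n\mu_{r,k}\eta_k^2=h_{r,k}/80$.

In each row, divide the indices $k$ with $\mu_{r,k}>0$ into consecutive *clusters*. A cluster starts at the least unused index $x$, called its *pivot*, and contains all unused $k$ with $\alpha_{r,k}\le x$. Every window of a cluster contains its pivot. Windows of earlier clusters end before this pivot, and windows of later clusters begin after it. Hence non-adjacent clusters have disjoint windows.

In each row, keep the odd or the even clusters, whichever contribute more to $\sum_kw_k\mu_{r,k}\eta_k$. Reset the other $\mu_{r,k}$ to zero. Now

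$$\sum_r\mu_{r,k}\le4^{-k}/80,\qquad\Gamma:=\sum_{r,k}w_k\mu_{r,k}\eta_k\ge V/160.$$

*Step 2: the problem.* Actions $g$ and states $b$ are binary arrays on the positions, with rows $g_r$ and $b_r$. The observations are a null point and the triples $(r,k,y)$ with $\mu_{r,k}>0$ and $y\in\{0,1\}^{W_{r,k}}$.

At the null point, all losses and $M$ vanish. At $(r,k,y)$, put $M=t_k$ and $Q_g=t_j$, where $j$ is the largest element of $[0,k]$ such that $y$ and $g_r$ agree on $W_{r,k}\cap[1,j]$. In state $b$, let

$$P_b(r,k,y)=\mu_{r,k}\Big(1+\eta_k2^{-|W_{r,k}|}-\eta_k1\{y=b_r\text{ on }W_{r,k}\}\Big),$$

and give the remaining mass to the null point.

*Step 3: the profile.* The triples with $k\ge j$ have total mass

$$\sum_{k\ge j}\sum_r\mu_{r,k}2^{|W_{r,k}|}\le\frac1{80}\sum_{k\ge j}4^{-k}2^{k-a_j+1}\le4^{-a_j}.\tag{9}$$

So $P_b$ is a probability measure and (P2) holds.

For $t\in[t_{j-1},t_j)$, the set $\{Q_g>t\}$ equals

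$$A_j(g)=\{(r,k,y):k\ge j,\ y=g_r\text{ on }W_{r,k}\cap[1,j]\}.$$

It contains at most $2^{k-j}$ words $y$ for each pair $(r,k)$, each of mass at most $2\mu_{r,k}$. Its probability is thus at most $\frac2{80}\sum_{k\ge j}4^{-k}2^{k-j}\le4^{-j}\le S(t)$. This proves (P1).

For (P3), fix $k$ and pool the sets $A_j(g)$ over all $g$ and all $j\in[1,k]$. They all contain the triples of the rows $r>e_k$, and none contains the null point. Consider three triples $(r,k_i,y_i)$ in one row, with $k_1\le k_2,k_3$. If $A_j(g)$ contains the first, then $j\le k_1$ and $g_r=y_1$ on $[\alpha_{r,k_1},j]$. Since $\alpha_{r,k_i}\ge\alpha_{r,k_1}$, the set then contains the $i$-th triple exactly when $y_i=y_1$ on $[\alpha_{r,k_i},j]$.

This condition does not involve $g$ and is monotone in $j$. So the traces containing the first triple are nested, and the three triples are not shattered. The pooled class therefore has VC-dimension at most $2e_k$. Adjoining the empty set and the whole space raises this to at most $2e_k+1\le d_k$.

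*Step 4: the excess risk.* By symmetry, $\sum_yQ_g(r,k,y)$ does not depend on $g$. Hence, in state $b$,

$$J(g)-J(b)=\sum_{r,k}\mu_{r,k}\eta_k\big(t_k-Q_g(r,k,b_r|_{W_{r,k}})\big),$$

and every term is nonnegative. Give a kept cluster $T$ in row $r$ the weight $\sum_{k\in T}w_k\mu_{r,k}\eta_k$. Let $Y$ be the total weight of the clusters at whose pivot $\hat g$ and $b$ differ. Then $\Delta(\hat g)\ge Y$ and $0\le Y\le\Gamma$.

Let $b$ be uniformly distributed. Fix a kept cluster $T$ with row $r$ and pivot $x$, and let $U$ be the union of its windows. Condition on all bits of $b$ outside $\{r\}\times U$. By Step 1, this fixes the masses of all observations outside the cluster. Let $P_0$ have these same masses outside the cluster, and mass $\mu_{r,k}$ at every $(r,k,y)$ with $k\in T$. For two states $b,b'$ with the conditioned bits, direct expansion gives

$$\int\frac{dP_b}{dP_0}\frac{dP_{b'}}{dP_0}\,dP_0=1+\sum_{k\in T}\mu_{r,k}\eta_k^2\Big(1\{b_r=b'_r\text{ on }W_{r,k}\}-2^{-|W_{r,k}|}\Big).\tag{10}$$

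For $\xi\in\{0,1\}$, let $\Pi_\xi$ be the conditional law of the sample given, in addition, $b_{r,x}=\xi$. Draw $b,b'$ independently under this conditioning. Let $R$ be the length of the largest interval in $U$ that contains $x$ and on which $b_r=b_r'$. Every window of the cluster on which they agree lies in this interval. By (8), the $n$-th power of (10) is at most $e^{R/16}$.

The variable $R-1$ is stochastically dominated by the sum of two independent variables that equal $i\ge0$ with probability $2^{-i-1}$. Consequently,

$$1+\chi^2(\Pi_\xi\,\|\,P_0^{\otimes n})\le\mathbb Ee^{R/16}\le\frac{e^{1/16}}{(2-e^{1/16})^2}<\frac54.$$

Total variation distance is at most $\frac12\sqrt{\chi^2}$, so $\Pi_0$ and $\Pi_1$ are at distance at most $1/2$. Thus $\hat g$ errs at the pivot with probability at least $1/4$.

Summing over the clusters gives $\mathbb EY\ge\Gamma/4$, and therefore $\mathbb P(Y\ge\Gamma/8)\ge1/7$. The same bound holds for at least one state $b$. Since $\Gamma/8\ge\mathcal C_n/2560$, the proof is complete. □

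### 3.3 Minimax accuracy

Lemmas 3.4 and 3.5 lead to the main result.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Fix a profile, a sample size $n$, and $\beta\in(e^{-n},1/8]$. Put $\ell=\ln(1/\beta)$ and*

$$\mathcal E(n,\beta)=\mathcal C_n+\mathcal K(\ell/n).$$

1. *Let $\hat g$ be trimmed ERM with $m=\lceil8\ell\rceil$. For every problem with this profile and every $P\in\mathscr P$, with probability at least $1-\beta$,*

$$\sup_g\big(J(g)-J^{(n)}(g)\big)\le C\,\mathcal E(n,\beta)\qquad\text{and}\qquad\Delta(\hat g)\le C\,\mathcal E(n,\beta).$$

2. *If $d_1\ge3$, there is a problem with this profile on which every decision rule $\hat g$ satisfies*

$$\max_{P\in\mathscr P}\mathbb P\big(\Delta(\hat g)\ge\mathcal E(n,\beta)/C\big)>\beta.$$

*Proof.* Let $u=\ell/n$, take $c,\sigma$ from Definition 2.2, and write $\mathcal E=\mathcal E(n,\beta)$. By (P1), $P(Q_g\wedge c)^2\le\sigma^2$ and $P(Q_g-c)_+\le\int_c^\infty S$. Recall that $cu\le\sigma\sqrt u$.

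By Lemma 3.4 and (5) with $x=2\ell$, each of the following holds with probability at least $1-\beta^2$:

$$J(g)\le P_n(Q_g\wedge c)+C\mathcal E\quad\text{for all }g,\tag{11}$$

$$P_n(Q_{g^*}\wedge c)\le J(g^*)+C\mathcal E.\tag{12}$$

The probability that $m$ or more observed losses of $g^*$ exceed $c$ is at most $\binom nmu^m\le(e\ell/m)^m\le e^{-m}\le\beta^2$. The three exceptional events have total probability at most $3\beta^2\le\beta$. We work outside them.

Inequality (11) gives the first bound. Every $g$ satisfies $P_n(Q_g\wedge c)\le J_m^{(n)}(g)+mc/n$, where $mc/n\le9cu$. Trimming removes all losses of $g^*$ above $c$, so

$$J_m^{(n)}(\hat g)\le J_m^{(n)}(g^*)\le P_n(Q_{g^*}\wedge c).$$

Together with (11) and (12), this gives the second bound.

For the second assertion, Lemma 3.5 handles $\mathcal C_n$. It remains to give a problem that handles $\mathcal K(u)$, which we do by the standard two-point method. The observation is $(X,\xi)$, where $X$ has tail $S$ and $\xi=\pm1$. For $g=\pm1$, let $Q_g=X1\{\xi=g\}$, and let $M=X$. The pooled level sets form two chains with disjoint supports and have VC-dimension at most $2$. So the problem has the given profile. Put

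$$\phi(X)=\tfrac18\big(1\{X>c\}+\sqrt u\,(X\wedge c)/\sigma\big),\qquad P_\pm(\xi=1\mid X)=\tfrac12\big(1\pm\phi(X)\big).$$

Then $\phi\le1/4$ and $\mathbb E\phi^2\le u/16$. The optimal actions under $P_+$ and $P_-$ differ, and the wrong action has excess risk $\mathbb E[X\phi(X)]\ge\mathcal K(u)/8$. Moreover,

$$\mathrm{KL}(P_+\|P_-)=\mathbb E\Big[\phi\ln\frac{1+\phi}{1-\phi}\Big]\le4\mathbb E\phi^2\le u/4.$$

Any test between two laws has an error probability of at least $e^{-\mathrm{KL}}/4$ under one of them [21, Thm. 2.2]. For $n$ observations this is at least $\beta^{1/4}/4>\beta$. Choosing the problem that corresponds to the larger term of $\mathcal E$ finishes the proof. □

Theorem 3.1 determines the worst case accuracy of the best policy. The lower bound holds under the more restrictive definitions of [1]. Both constructions bound the pooled VC-dimension, and when $a_k=k$ their dominating functions have tail at most $S$; see (9).

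By dominated convergence, $\mathcal C_n\to0$ for every profile. Also $\mathcal K(u)\to0$ as $u\to0$, because $S$ is integrable and $\sigma^2u\le2cS(c)\int S$. Given $\varepsilon>0$, choose $u$ with $C\mathcal K(u)\le\varepsilon/2$. For all large $n$, trimmed ERM with $m=\lceil8un\rceil$ then misses accuracy $\varepsilon$ with probability at most $e^{-un}$. Thus the *decay exponent* is one for every profile, as it is for bounded losses.

The term $\mathcal C_n$ is often easy to evaluate. Put $\gamma_k=\min\{4^{-k},2^{-k}\sqrt{d_k/n}\}$. Then

$$\sum_kw_k\gamma_k\ \le\ \mathcal C_n\ \le\ \sum_kw_k\sum_{j=a_k}^k2^{j-k}\gamma_j.\tag{13}$$

The first inequality holds because $\eta_k=4^k\gamma_k$ is feasible. For the second, (2) with $i=k$ gives

$$4^{-k}\eta_k\le\sum_{j=a_k}^k\min\{4^{-k},2^{-k}\sqrt{d_j/n}\}\le\sum_{j=a_k}^k2^{j-k}\gamma_j.$$

The two sides of (13) coincide when $a_k=k$. For the confidence term, if $X$ has tail $S$, the Cauchy–Schwarz inequality gives

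$$\sqrt u\,\mathbb EX\le\mathcal K(u)\le2\sqrt{u\,\mathbb EX^2}.\tag{14}$$

## 4 Applications

We now evaluate Theorem 3.1 in specific cases. Statements of optimality assume $d_1\ge3$. The symbol $\asymp$ hides constants that depend only on the fixed exponents in each example.

### 4.1 Exponential Orlicz tails

For the tail (1), $t_k=\rho((2k+1)\ln2)^{1/p}$ when $k\ge1$. Hence $w_k\asymp\rho k^{1/p-1}$ and $\sum_{k\ge j}2^{j-k}w_k\asymp w_j$. By (13) and (14),

$$\mathcal E(n,\beta)\asymp r_n+\rho\sqrt{\frac{\ln(1/\beta)}n},\qquad r_n:=\rho\sum_{k\ge1}k^{1/p-1}\min\Big\{4^{-k},\,2^{-k}\sqrt{\frac{d_k}n}\Big\}.\tag{15}$$

This expression does not involve $(a_k)$. *For exponential Orlicz tails, a dominating function does not improve the minimax rate, whatever the growth of the VC-dimension.* In the form of [1, Thm. 3.1], the result reads as follows.

**Corollary 4.1.** *Suppose $\|Q_g\|_{\psi_p}\le\rho$ for all $g$ and $P\in\mathscr P$, and suppose (P3) holds. Let $q=\min\{p,1\}$. There are constants $C_p,\kappa_p>0$ such that, whenever $C_pr_n\le\varepsilon\le\rho$:*

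1. *Trimmed ERM with $m=\lceil8\kappa_pn\varepsilon^2/\rho^2\rceil$ satisfies $\mathbb P(\Delta(\hat g)>\varepsilon)\le8e^{-\kappa_pn\varepsilon^2/\rho^2}$.*
2. *ERM satisfies*

$$\mathbb P(\Delta(\hat g)>\varepsilon)\le8\exp\Big\{-\kappa_p\min\Big(\frac{n\varepsilon^2}{\rho^2},\Big(\frac{n\varepsilon}\rho\Big)^q\Big)\Big\}.\tag{16}$$

3. *If also $\|M\|_{\psi_p}\le\rho$, the right side of (16) bounds $\mathbb P(\sup_g|J(g)-J^{(n)}(g)|>\varepsilon)$.*

*Proof.* In each case, write the asserted bound as $8e^{-\ell}$. We may assume $\ell\ge\ln8$, and $\ell<n$ when $\kappa_p<1$. The first assertion follows from Theorem 3.1 and (15).

For the others, we use the following consequence of [5, Thm. 3.1]. If $\|Y\|_{\psi_p}\le\rho$, then with probability at least $1-2e^{-\ell}$,

$$|(P_n-P)Y|\le C_p'\rho\big(\sqrt{\ell/n}+\ell^{1/q}/n\big).\tag{17}$$

ERM satisfies $\Delta(\hat g)\le\sup_g(J-J^{(n)})(g)+(P_n-P)Q_{g^*}$. So Theorem 3.1 and (17) give the second assertion, for large $C_p$ and small $\kappa_p$.

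For the third, it remains to bound the other side of the deviation. With $c$ corresponding to $u=\ell/n$,

$$\sup_g(P_n-P)Q_g\le\sup_g(P_n-P)(Q_g\wedge c)+P_n(M-c)_+.$$

The last term is controlled by (17) and $P(M-c)_+\le\mathcal K(u)$. For the first term, pass to finite subclasses and let $t\in[t_{k-1},t_k)$. Apply Lemma 3.2 with $K=1$, $A_0=\{M>t\}$, $\nu=P_n$, and $\Lambda=4P_n(A_0)$; the symmetrized process vanishes if $P_n(A_0)=0$. As in (7), this gives

$$\mathbb E\sup_g|(P_n-P)(Q_g>t)|\le C\sqrt{d_kS(t)/n}.$$

The same expectation is at most $2S(t)$. Integrating over $t$ bounds the mean of the first term by $C\sum_kw_k\gamma_k$. Inequality (5) completes the proof. □

The two-regime shape of (16) is familiar from [3], [5], and the third assertion is included for direct comparison with [1]. The new content is that the optimal threshold $r_n$ suffices without domination. The exponent $q$ exceeds $p/(2+p)$ for every $p$.

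For $p<1$, the exponent of ERM cannot be improved. Let $(3\varepsilon/\rho)^p\le1/2$, and take two actions with losses $4n\varepsilon1_B$ and $3\varepsilon$, where $P(B)=e^{-(4n\varepsilon/\rho)^p}/(4n)$. Their maximum $M$ satisfies $Pe^{(M/\rho)^p}\le\frac14+e^{1/2}<2$. ERM has excess risk at least $2\varepsilon$ as soon as one observation falls in $B$, which has probability at least $\frac18e^{-(4n\varepsilon/\rho)^p}$.

Since $r_n\to0$, the Borel–Cantelli lemma shows that ERM is strongly consistent as soon as every $d_k$ is finite. The growth condition of [1] implies this finiteness and is no longer needed. By monotone convergence in (15), the rate $n^{-1/2}$ is attainable if and only if

$$\sum_kk^{1/p-1}2^{-k}\sqrt{d_k}<\infty.$$

If instead $d_k\asymp4^{\lambda k}$ with $\lambda>1$, then $r_n\asymp\rho\,n^{-1/(1+\lambda)}(\ln n)^{1/p-1}$. If $d_k\equiv d$ and $\varepsilon/\rho$ is small, the minimax *sample complexity* is of order $\rho^2(d+\ln(1/\beta))/\varepsilon^2$. In [1, Eq. (31)], the corresponding factor is raised to the power $1+2/p$ and carries a logarithm.

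### 4.2 Polynomial tails

Let $S(t)=\min\{1,t^{-\alpha}\}$ with $\alpha>1$, let $d_k\equiv d$ and $n\ge4d$, and put $L=\ln(n/d)$. Then $w_k\asymp4^{k/\alpha}$. For $u\le1/2$, the orders of magnitude are as follows.

| | $\mathcal C_n$, dominated ($a_k=k$) | $\mathcal C_n$, undominated ($a_k=1$) | $\mathcal K(u)$ |
|---|---|---|---|
| $\alpha>2$ | $\sqrt{d/n}$ | $\sqrt{d/n}$ | $\sqrt u$ |
| $\alpha=2$ | $L\sqrt{d/n}$ | $L\sqrt{d/n}$ | $\sqrt{u\ln(1/u)}$ |
| $1<\alpha<2$ | $(d/n)^{1-1/\alpha}$ | $(dL/n)^{1-1/\alpha}$ | $u^{1-1/\alpha}$ |

The dominated column and the case $\alpha>2$ follow from (13). The last column follows by integration in (4).

For $\alpha=2$, let $N=\lfloor\log_4(n/d)\rfloor$. The Cauchy–Schwarz inequality and (2) give $\sum_{k\le N}2^{-k}\eta_k\le N\sqrt{d/n}$, and the remaining terms sum to at most $2^{-N}$. This matches the lower bound in (13). Treating the levels separately would give $L^{3/2}$ in place of $L$.

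For $\alpha<2$ and $a_k\equiv1$, the $k$-th term of (3) is at most $w_k\min\{4^{-k},2^{-k}\sqrt{dk/n}\}$. This value is attained by a feasible sequence supported at $k$. The sum of these values is of the order of the largest one, which occurs where $4^{-k}\asymp dL/n$.

For comparison, the bounds of [10] assume a bounded moment of order $\alpha$, which is stronger than (P1). Their complexity terms are of order $\sqrt{dL/n}$ for $\alpha>2$, and at least $\sqrt{dL}\,n^{-(1-1/\alpha)}$ for $\alpha<2$. The table improves both to the optimal order. It also shows that domination changes the rate exactly when $\alpha<2$.

### 4.3 System identification

Consider the linear system $y=\langle h,x\rangle+v$ of [1], with loss $|y-\langle g,x\rangle|^2$ and with $g,h$ in the unit ball of $\mathbb R^l$. Suppose $\|v\|_{\psi_2}\le1$ and $\|\langle z,x\rangle\|_{\psi_2}\le\|z\|$ for all $z$. Then $\|Q_g\|_{\psi_1}\le9$. The level sets are unions of two half-spaces, so $d_k\le Cl$.

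By Corollary 4.1, ERM reaches accuracy $\varepsilon\le1$ with confidence $1-\beta$ from $C(l+\ln(1/\beta))/\varepsilon^2$ observations. In contrast, every dominating function is at least $\|x\|^2$, whose mean can be of order $l$. The sample complexity bound of [1] is then at least of order $l^5/\varepsilon^2$. This example only illustrates the cost of domination; methods specific to the squared loss give faster rates.

## 5 Conclusion

The minimax accuracy of decision-making with unbounded losses was determined, up to an absolute constant, in terms of the tail of the losses, the degree of domination, and the VC-dimensions of the level sets. It is the sum of the complexity term (3) and the confidence term (4), and trimmed ERM attains it without knowledge of the profile. For exponential Orlicz tails, neither a dominating function nor a restriction on how fast the VC-dimension grows is needed for consistency. The decay exponent is $\min\{p,1\}$ for ERM and one after trimming.
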